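\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\hyp}[1]{\ensuremath{(\mathcal{H}_{#1})}}
\newcommand{\hypp}{\ensuremath{(\mathcal{H}_{2}^{+})}}
\newcommand{\tolaw}{\xrightarrow[n\to\infty]{\ \mathrm{law}\ }}
\newcommand{\eps}{\varepsilon}

\title{A short proof of asymptotic normality for the quadratic variation
estimator of the variogram scale parameter}
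\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aza\"is, Bachoc, Lagnoux and Nguyen estimate the scale parameter of the
variogram of a Gaussian process by a generalized quadratic variation, and they
show that this estimator is asymptotically normal. We give a short
self-contained proof of their theorem, including the mean and variance
formulas, which treats infill and mixed asymptotics together. It rests on two
uses of the Cauchy--Schwarz inequality. The first shows that the normalizing
constant is positive, with no auxiliary process and no integral representation.
The second reduces asymptotic normality to a bound at lags comparable to the
sample size. The joint limit theorem and the case of a drift follow in a few
lines each. An example shows that a restriction left implicit in the original
infill assumptions cannot be omitted from the variance formula, although the
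limit theorems hold without it.
\end{abstract}

\section{Introduction}

\paragraph{General context}
Let $(X(t))_{t\in\R}$ be a centered Gaussian process with stationary increments
and semi-variogram
\[
V(h)=\tfrac12\,\E\big[(X(t+h)-X(t))^2\big].
\]
The local behavior of $X$ is governed by the first non-smooth term in the
expansion of $V$ at the origin, known as the principal irregular term
\cite{Stein}. Its exponent measures the regularity of the paths and its
coefficient measures the size of their small-scale fluctuations. Both can be
estimated from squared finite differences of $X$, without a parametric model
for $V$.

\paragraph{Framework and motivation}
Aza\"is, Bachoc, Lagnoux and Nguyen \cite{ABLN} suppose that
\[
V^{(2D)}(h)=V^{(2D)}(0)+C(-1)^D|h|^s+o(|h|^s)
\]
with $D$ and $s$ known, and they estimate $C$ from $n$ equally spaced
observations. They obtain the first two moments of a generalized quadratic
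variation $V_{a,n}$ (their Proposition~3.1) and its asymptotic normality
(Theorem~3.4). These lead to their main result, the asymptotic normality of the
moment estimator $C_{a,n}$ (Theorem~3.7).\footnote{All statements, numbers and
assumptions of \cite{ABLN} are taken from the arXiv version dated January 22,
2020. Our comments concern that version.}

Their proof has three stages. The first shows that the constant normalizing
$C_{a,n}$ is not zero. It goes through integrated fractional Brownian motion,
whose non-degeneracy and covariance structure are established for this purpose.
The second computes the variance from a three-term decomposition of integral
Taylor remainders. The third reuses these estimates to check a Lindeberg
condition. Our aim is to show that most of this work can be avoided.

\paragraph{State of the art on quadratic variations}
Limit laws for variations of stationary Gaussian processes were obtained by
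Guyon and Le\'on \cite{GL}. General finite differences were studied by Istas and
Lang \cite{IL}, Kent and Wood \cite{KW}, and Lang and Roueff \cite{LR}. The
usual proof diagonalizes the covariance matrix of the differences and bounds
its largest eigenvalue by a row sum; see also B\'egyn \cite{Begyn}. Viitasaari
\cite{Vii} turned this scheme into a simple general criterion. Bierm\'e, Bonami
and Le\'on \cite{BBL} work with assumptions on a spectral density, as does
Castruccio \cite{Cas} for a different estimator. No spectral density is assumed
in \cite{ABLN} or here.

\paragraph{Contributions of the paper}
We prove the three results of \cite{ABLN} listed above, for all the values of
the parameters and all the sequences $a$ considered there. The only object of
the proof is the covariance function $\rho_n$ of the rescaled differences. There
are two simplifications.
\begin{itemize}
\item We consider $\rho_n$ at all \emph{real} lags. Its limit is not smooth, so
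it is not the zero function. By the Cauchy--Schwarz inequality, the limit is
then positive at the origin. This observation replaces the whole first stage.
\item The lags below $\eps n$ contribute to the row sums at most a constant
times $\sqrt\eps$ standard deviations of the quadratic variation, again by the
Cauchy--Schwarz inequality. Hence the central limit theorem needs neither the
variance formula nor any decay estimate at these lags.
\end{itemize}
What remains is one application of the Taylor--Lagrange formula, and dominated
convergence for the variance. We use no result beyond textbook analysis and
probability. Section~\ref{ssec:compar} says which ingredients come from earlier
work.

\paragraph{Organization of the paper}
Section~\ref{sec:setting} gives the assumptions and two facts about $\rho_n$.
Section~\ref{sec:main} states the results and compares the proof with the
existing ones, and Section~\ref{sec:concl} concludes. The main theorem is proved
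in full in Appendices~\ref{app:rho} and~\ref{app:main}. Appendix~\ref{app:rest}
deals only with the complements.

\section{General setting and assumptions}\label{sec:setting}

\subsection{Assumptions on the process}

The data are $X(\delta),\dots,X(n\delta)$, where $\delta=\delta_n=n^{-\alpha}$
and $0<\alpha\le1$. As in \cite{ABLN}, we speak of the \emph{infill} situation
if $\alpha=1$ and of the \emph{mixed} situation if $\alpha<1$. In both,
$\delta\le1\le n\delta$. The letter $K$ denotes constants that do not depend on
$n$ or on the lag. Fix an integer $D\ge0$ and a real number $0<s<2$. Put $d=2$
if $s<3/2$ and $d=3$ otherwise, so that $d-s>1/2$.

\begin{itemize}
\item[\hyp0] $V$ is infinitely differentiable on $(0,\infty)$.
\item[\hyp1] $V$ has $2D$ derivatives on $\R$ and, for some $C>0$,
\[
V^{(2D)}(h)=V^{(2D)}(0)+C(-1)^D|h|^s+r(h),\qquad r(h)=o(|h|^s)\text{ as }h\to0.
\]
\item[\hyp2] For some $\beta<-1/2$, the bound $|r^{(d)}(h)|\le Kh^\beta$ holds
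on $(0,1)$ if $\alpha=1$, and on $(0,\infty)$ if $\alpha<1$.
\item[\hyp3] $r(h)=o(|h|^{s+1/(2\alpha)})$ as $h\to0$.
\end{itemize}
We write \hypp{} when \hyp2 holds with some $\beta\ge s-d$.

\begin{rmk}\label{rmk:hyp}
In the mixed situation, \cite{ABLN} assumes $\beta>s-d$, together with a growth
condition on $r$ that we do not need. In the infill situation, the inequality
$\beta>s-d$ is missing from the displayed assumption of \cite{ABLN}, but it is
announced in Remark~2.1 there and used to compute the variance. Thus the intended
assumption implies \hypp, while the literal one implies only \hyp2. We prove the
central limit theorems under \hyp2, which covers both readings. We prove the
variance formula under \hypp. Under the literal reading that formula is false
(Proposition~\ref{prop:beta}).
\end{rmk}

\subsection{Discrete \texorpdfstring{$a$}{a}-differences}\label{ssec:diff}

Let $a=(a_0,\dots,a_{L-1})$ be a non-zero real sequence of order $M\ge1$. This
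means that $\sum_ka_kk^m$ vanishes for $0\le m<M$ and not for $m=M$. Set
$b_j=\sum_{k-l=j}a_ka_l$ for $|j|<L$. Then $b_0=\sum_ka_k^2>0$, and expanding
$(k-l)^m$ by the binomial formula shows that
\begin{equation}\label{eq:kill}
\sum_jb_jP(j)=0\quad\text{for every polynomial $P$ of degree less than }2M.
\end{equation}
Most results require
\begin{equation}\label{eq:order}
M>D+s/2+1/4.
\end{equation}
Since $M-D$ is an integer, this condition is equivalent to $2M\ge2D+d$.

Put $p=2D+s$ and define the rescaled differences, for every real $x$, by
\[
Y_n(x)=\delta^{-p/2}\sum_ka_kX\big((x+k)\delta\big).
\]
We have $\E[X(u)X(v)]=\frac12\E[X(u)^2]+\frac12\E[X(v)^2]-V(u-v)$ and
$\sum_ka_k=0$. Hence $Y_n$ is stationary, with covariance function
\begin{equation}\label{eq:rhon}
\rho_n(x)=-\delta^{-p}\sum_jb_jV\big((x+j)\delta\big).
\end{equation}
Finally, let
\begin{equation}\label{eq:rho}
\rho(x)=-\kappa\sum_jb_j|x+j|^p,\qquad
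\kappa=\frac{(-1)^D}{(s+1)(s+2)\cdots(s+2D)},
\end{equation}
with $\kappa=1$ if $D=0$. The constant is chosen so that the derivative of order
$2D$ of $\kappa|h|^p$ is $(-1)^D|h|^s$.

\begin{prop}[Limit of the covariances]\label{prop:limit}
Assume \hyp1 and $M>D$. Then $\rho_n(x)\to C\rho(x)$ for every real $x$, and
$\rho(0)>0$. Under \hyp3, moreover, $\rho_n(0)=C\rho(0)+o(n^{-1/2})$.
\end{prop}

From now on, $n'=n-L+1$ is the number of differences that can be computed from
the data.

\begin{lemma}[Decay of the covariances]\label{lem:decay}
Assume \hyp0, \hyp1, \hyp2 and \eqref{eq:order}. Then, for $2L\le i<n'$,
\[
|\rho_n(i)|\le K\big(i^{s-d}+\delta^{d-s}(i\delta)^\beta\big).
\]
\end{lemma}

\section{Quadratic \texorpdfstring{$a$}{a}-variations}\label{sec:main}

\subsection{Definition}

The quadratic $a$-variation and the estimator of $C$ are
\[
V_{a,n}=\sum_{i=1}^{n'}\Big(\sum_ka_kX\big((i+k)\delta\big)\Big)^2,
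\qquad
C_{a,n}=\frac{V_{a,n}}{n\,\delta^p\rho(0)}.
\]

\begin{rmk}
The constants in \cite{ABLN} are expressed through
\[
R(i,1,2D,|\cdot|^s,a^{2*})
=-\sum_jb_jj^{2D}\int_0^1\frac{(1-\eta)^{2D-1}}{(2D-1)!}\,|i+j\eta|^s\,d\eta,
\]
to be read as $-\sum_jb_j|i+j|^s$ when $D=0$. By \eqref{eq:kill} and Taylor's
formula for $\kappa|\cdot|^p$ at the point $i$, this quantity equals
$(-1)^D\rho(i)$. So our estimator and our constants are those of \cite{ABLN}.
\end{rmk}

\subsection{Main results on quadratic \texorpdfstring{$a$}{a}-variations}

\begin{prop}[Mean and variance]\label{prop:moments}
Assume \hyp0 and \hyp1.
\begin{enumerate}
\item[1)] If $M>D$, then $\E[V_{a,n}]\sim nC\delta^p\rho(0)$, and $\rho(0)>0$.
\item[2)] If \hypp{} and \eqref{eq:order} hold, then
$0<\sum_{i\in\Z}\rho(i)^2<\infty$ and
\[
\Var(V_{a,n})\sim2nC^2\delta^{2p}\sum_{i\in\Z}\rho(i)^2 .
\]
\end{enumerate}
\end{prop}

\begin{theorem}[Asymptotic normality of $V_{a,n}$]\label{th:V}
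Under \hyp0, \hyp1, \hyp2 and \eqref{eq:order},
\begin{equation}\label{eq:cltV}
\frac{V_{a,n}-\E[V_{a,n}]}{\sqrt{\Var(V_{a,n})}}\tolaw\mathcal N(0,1).
\end{equation}
\end{theorem}

\subsection{Estimation of \texorpdfstring{$C$}{C}}

The next statement is the main theorem of \cite{ABLN}.

\begin{theorem}[Asymptotic normality of $C_{a,n}$]\label{th:C}
Under \hyp0--\hyp3 and \eqref{eq:order},
\begin{equation}\label{eq:cltC}
\frac{C_{a,n}-C}{\sqrt{\Var(C_{a,n})}}\tolaw\mathcal N(0,1).
\end{equation}
If \hypp{} holds, then moreover
$n\Var(C_{a,n})\to2C^2\sum_{i\in\Z}\rho(i)^2/\rho(0)^2\in(0,\infty)$.
\end{theorem}

The joint version below contains Corollaries~3.6 and~3.8 of \cite{ABLN}, on
which the aggregation of estimators is based. The limiting matrix may be
singular.

\begin{cor}[Several sequences]\label{cor:joint}
Assume \hyp0--\hyp2, and consider finitely many sequences satisfying
\eqref{eq:order}. Let $T_n$ be the vector of the corresponding left-hand sides
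of \eqref{eq:cltV}. If its covariance matrix tends to $\Gamma$, then $T_n$
converges in law to $\mathcal N(0,\Gamma)$. Under \hyp3, so does the vector of
the left-hand sides of \eqref{eq:cltC}.
\end{cor}

\subsection{Adding a drift}

We also recover Corollary~3.9 of \cite{ABLN}.

\begin{cor}\label{cor:drift}
Let $f$ be a function of class $C^M$ on $[0,\infty)$ such that
\[
\sup_{0\le t\le n\delta}|f^{(M)}(t)|=o\big(n^{-1/4}\delta^{p/2-M}\big).
\]
Then Theorem~\ref{th:C} remains true when $C_{a,n}$ is computed from $X+f$.
\end{cor}

\subsection{The role of the exponent \texorpdfstring{$\beta$}{beta}}

The following result explains the distinction made in Remark~\ref{rmk:hyp}. It
is not used in the other proofs.

\begin{prop}\label{prop:beta}
Consider the infill situation.
\begin{enumerate}
\item[1)] The convergences \eqref{eq:cltV} and \eqref{eq:cltC} remain true if
\hyp2 is removed from their assumptions.
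\item[2)] There is a process satisfying \hyp0--\hyp3, with $D=0$, $s=C=1$ and
$\beta=-2$, such that $n\Var(C_{a,n})$ has no limit for $a=(-1,1)$.
\end{enumerate}
\end{prop}

\subsection{Elements of comparison with existing proofs}\label{ssec:compar}

\paragraph{The normalizing constant}
The condition $\rho(0)\ne0$ is an assumption in \cite{IL}. In \cite{ABLN} it is
Proposition~2.6, which relies on a stochastic integral representation
(Proposition~2.4) and on an induction for the covariance of integrated
fractional Brownian motion (Lemma~2.5). It also follows from the strict
conditional definiteness of power kernels. This is classical in interpolation
theory, where it is proved by Laplace or Fourier representations; see Micchelli
\cite{Mic}. Our argument uses neither, because the process $X$ itself supplies
the inequality $|\rho|\le\rho(0)$. Separating translates of a function by their
singularities is a standard device, but we have not seen it used for this
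purpose.

\paragraph{The moments}
It is classical that finite differences remove the polynomial part of $V$, and
that derivatives of $V$ bound their covariances \cite{IL,KW,And}.
Lemma~\ref{lem:decay} is an estimate of this kind. We apply it to $V$ as a
whole, whereas \cite{ABLN} treats the main term and the remainder by separate
expansions. No decomposition of the variance is then needed, and the same bound
gives both its limit and the convergence of the series.

\paragraph{The central limit theorem}
Diagonalization and the row sum bound come from the earlier proofs
\cite{IL,Begyn,Vii,ABLN}. The closest criterion is that of Viitasaari
\cite[Theorem~2.8]{Vii}. It also dispenses with the variance formula, but it
asks that $\sum_{|i|<n'}|\rho_n(i)|=o(\sqrt n)$, which calls for estimates over
the whole range of lags. Splitting a sum of covariances and applying H\"older's
inequality is familiar from proofs of the Breuer--Major theorem, where the
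covariance is a fixed square summable sequence; see \cite[Chapter~7]{NP},
\cite[Corollary~3.3]{NV} and \cite[Lemma~3.2]{NNP}. Our variant compares the
short lags with the standard deviation itself, whatever its size. This is why
no information on $r^{(d)}$ near the origin is needed for normality.

\section{Conclusion}\label{sec:concl}

The asymptotic normality of $C_{a,n}$ comes from three properties of the
rescaled differences. Their variance is within $o(n^{-1/2})$ of its limit, their
limiting covariance function is not smooth, and their covariances at lags of
order $n$ are $o(n^{-1/2})$. The decay at intermediate lags serves only to
identify the asymptotic variance.

\appendix

\section{Proofs}

\subsection{Proof of the results of Section~\ref{ssec:diff}}\label{app:rho}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Write $V(h)=P(h)+C\kappa|h|^p+g(h)$, where $P$ is the Taylor polynomial of $V$
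of order $2D$ at $0$. Then $g^{(2D)}=r$ and the lower derivatives of $g$ vanish
at $0$, so $|g(h)|\le|h|^{2D}\sup_{|u|\le|h|}|r(u)|$. Since $2D<2M$,
\eqref{eq:kill} removes $P$ from \eqref{eq:rhon}, and
\[
\rho_n(x)-C\rho(x)=-\delta^{-p}\sum_jb_j\,g\big((x+j)\delta\big).
\]
For fixed $x$, this is $o(1)$ under \hyp1, and
$o(\delta^{1/(2\alpha)})=o(n^{-1/2})$ under \hyp3.

The Cauchy--Schwarz inequality gives $|\rho_n(x)|\le\rho_n(0)$, hence
$|\rho(x)|\le\rho(0)$ for all real $x$. In \eqref{eq:rho}, the terms with
$j\ne0$ are $C^\infty$ near $x=0$. The term $b_0|x|^p$ is not, because $b_0>0$
and $p$ is not an even integer. So $\rho$ is not the zero function, and
$\rho(0)>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
For $2L\le i<n'$ and $|j|<L$, the point $(i+j)\delta$ lies in
$[i\delta/2,n\delta)$. In \eqref{eq:rhon}, expand $V$ around $i\delta$ with a
Lagrange remainder of order $2D+d\le2M$. The polynomial part vanishes by
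\eqref{eq:kill}, so
\begin{equation}\label{eq:taylor}
|\rho_n(i)|\le K\delta^{d-s}\sup_{i\delta/2\le h<n\delta}|V^{(2D+d)}(h)|.
\end{equation}
By \hyp1 and \hyp2, $|V^{(2D+d)}(h)|\le K(h^{s-d}+h^\beta)$ on $(0,n\delta)$.
Both exponents are negative, and the lemma follows.
\end{proof}

\subsection{Proof of the main results}\label{app:main}

Let $S_n=\delta^{-p}V_{a,n}=\sum_{i=1}^{n'}Y_n(i)^2$ and $\sigma_n^2=\Var(S_n)$.
Let $\lambda_1\ge\dots\ge\lambda_{n'}\ge0$ be the eigenvalues of the covariance
matrix $(\rho_n(i-j))_{1\le i,j\le n'}$. Then $S_n$ has the law of
$\sum_k\lambda_kZ_k^2$, with independent standard normal variables $Z_k$, and
\begin{equation}\label{eq:moments}
\E[S_n]=n'\rho_n(0),\qquad
\sigma_n^2=2\sum_k\lambda_k^2=2\sum_{|i|<n'}(n'-|i|)\,\rho_n(i)^2 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
Part 1) follows from \eqref{eq:moments} and Proposition~\ref{prop:limit}. If
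$\beta\ge s-d$, Lemma~\ref{lem:decay} gives $\rho_n(i)^2\le K|i|^{2\beta}$ for
$2L\le|i|<n'$, and $2\beta<-1$. By dominated convergence in \eqref{eq:moments},
$\sigma_n^2/n'$ tends to $2C^2\sum_{i\in\Z}\rho(i)^2$, which is finite. It is
positive because $\rho(0)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:V}]
By \eqref{eq:moments},
\begin{equation}\label{eq:lower}
\sigma_n^2\ge n'\sum_{|i|\le n'/2}\rho_n(i)^2 .
\end{equation}
In particular $\sqrt n=O(\sigma_n)$, since $\rho_n(0)\to C\rho(0)>0$.

The eigenvalue $\lambda_1$ is at most the largest absolute row sum, hence at
most $\sum_{|i|<n'}|\rho_n(i)|$. Fix $0<\eps<1/2$ and let $n$ be large. There
are at most $3\eps n'$ lags with $|i|<\eps n'$. By the Cauchy--Schwarz
inequality and \eqref{eq:lower}, they contribute at most
$\sqrt{3\eps}\,\sigma_n$ to this sum. For the other lags,
Lemma~\ref{lem:decay} gives
\begin{equation}\label{eq:far}
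\sqrt n\max_{\eps n'\le|i|<n'}|\rho_n(i)|
\le K_\eps\big(n^{s-d+1/2}+\delta^{d-s-1/2}(n\delta)^{\beta+1/2}\big)
\longrightarrow0,
\end{equation}
because $d-s>1/2$, $n\delta\ge1$ and $\beta<-1/2$. They therefore contribute
$o(\sqrt n)=o(\sigma_n)$. As $\eps$ is arbitrary, $\lambda_1=o(\sigma_n)$.

Now, for real numbers $\mu_k=\mu_{k,n}$ with $\max_k|\mu_k|\to0$, for fixed
$t\in\R$ and for large $n$,
\begin{equation}\label{eq:mgf}
\log\E\exp\Big(t\sum_k\mu_k(Z_k^2-1)\Big)
=\sum_k\Big(-t\mu_k-\tfrac12\log(1-2t\mu_k)\Big)
=(1+o(1))\,t^2\sum_k\mu_k^2 .
\end{equation}
Take $\mu_k=\lambda_k/\sigma_n$, so that $\sum_k\mu_k^2=1/2$. The moment
generating function of $(S_n-\E[S_n])/\sigma_n$ then tends to $e^{t^2/2}$, which
proves \eqref{eq:cltV}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:C}]
Since $C_{a,n}=S_n/(n\rho(0))$, the left-hand sides of \eqref{eq:cltC} and
\eqref{eq:cltV} differ by the number
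\begin{equation}\label{eq:bias}
\frac{n'\rho_n(0)-nC\rho(0)}{\sigma_n}=\frac{o(\sqrt n)}{\sigma_n}
\longrightarrow0,
\end{equation}
by Proposition~\ref{prop:limit} and $n-n'=L-1$. The limit of $n\Var(C_{a,n})$ is
given by part 2) of Proposition~\ref{prop:moments}.
\end{proof}

\subsection{Proof of the remaining results of Section~\ref{sec:main}}
\label{app:rest}

\begin{proof}[Proof of Corollary~\ref{cor:joint}]
Realize the data as a linear image of a standard Gaussian vector $Z$. The vector
of rescaled differences for the $l$-th sequence is then $A_lZ$ for some matrix
$A_l$. Let $\sigma_{l,n}$ be the corresponding value of $\sigma_n$. For a fixed
vector $\gamma$,
\[
\gamma^\top T_n=Z^\top BZ-\Tr B,\qquad
B=\sum_l\gamma_l\,\sigma_{l,n}^{-1}A_l^\top A_l .
\]
The proof of Theorem~\ref{th:V} shows that
$\|A_l^\top A_l\|=\|A_lA_l^\top\|=o(\sigma_{l,n})$ in operator norm. So the
eigenvalues $\mu_k$ of the symmetric matrix $B$ satisfy $\max_k|\mu_k|\to0$,
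while $2\sum_k\mu_k^2=\Var(\gamma^\top T_n)\to\gamma^\top\Gamma\gamma$. The first
claim follows from \eqref{eq:mgf} and the Cram\'er--Wold device, and the second
from \eqref{eq:bias}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:drift}]
The drift adds a deterministic vector $w$ to $Y=(Y_n(i))_{1\le i\le n'}$. Since
$a$ has order $M$, Taylor's formula gives
$|w_i|\le K\delta^{M-p/2}\sup_{[0,n\delta]}|f^{(M)}|$. Thus
$\|w\|^2=o(\sqrt n)=o(\sigma_n)$. The variable $S_n$ is changed by
$2\langle w,Y\rangle+\|w\|^2$, whose second moment is at most
$4\lambda_1\|w\|^2+\|w\|^4=o(\sigma_n^2)$. Such a change affects neither the
limit law nor the equivalent of the variance.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:beta}]
\textbf{1)} In the proofs of \eqref{eq:cltV} and \eqref{eq:cltC}, assumption
\hyp2 serves only to obtain \eqref{eq:far}. Let $\delta=1/n$ and
$\eps n'\le i<n'$. For large $n$, the supremum in \eqref{eq:taylor} is taken
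over a subset of $[\eps/3,1]$, so it is bounded by \hyp0. Hence
$|\rho_n(i)|\le K_\eps n^{s-d}$, which gives \eqref{eq:far}.

\smallskip
\textbf{2)} \emph{Construction.} Let $\phi$ be an even $C^\infty$ function with
support in $(-1,1)$ and $\phi(0)=1$. For $k\ge1$ put $m_k=2^{8^k}$, and for
$c>0$ define
\[
r_k(h)=m_k^{-2}\phi(m_k^2|h|-m_k),\qquad r=c\sum_{k\ge1}r_k,\qquad
V(h)=|h|+r(h).
\]
The function $r_k$ is supported in $\{h:||h|-m_k^{-1}|<m_k^{-2}\}$. These sets
have disjoint closures and accumulate only at $0$. So $V$ is smooth away from
$0$, with $|r(h)|\le Kh^2$ and $|r''(h)|\le Kh^{-2}$. This gives \hyp0--\hyp3
with the stated parameters.

We check that $V$ is a semi-variogram. The Fourier transform of $r_k$ is
$\hat r_k(\xi)=2m_k^{-4}\hat\phi(u_k)\cos(\xi/m_k)$, where $u_k=\xi/m_k^2$.
Therefore $\xi^2|\hat r_k(\xi)|\le K\min(u_k^2,u_k^{-2})$. The sum of these
bounds is bounded in $\xi$, since the $m_k$ are distinct powers of $2$. We can
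thus fix $c$ so small that $|\hat r(\xi)|\le2\xi^{-2}$. As $\hat r$ is also
bounded, Fourier inversion applies, and $r(0)=0$ gives
\[
V(h)=\frac1{2\pi}\int_\R(1-\cos h\xi)\,\big(2\xi^{-2}-\hat r(\xi)\big)\,d\xi .
\]
The weight is non-negative, so $V$ is the semi-variogram of a centered Gaussian
process with stationary increments.

\emph{Two subsequences.} For $a=(-1,1)$ we have $\rho(0)=2$ and $\rho(i)=0$ at
the other integers. Moreover $n\Var(C_{a,n})=\sigma_n^2/(4n)$ and
\[
\rho_n(i)=\rho(i)+n\Big(r\big(\tfrac{i-1}n\big)-2r\big(\tfrac in\big)
+r\big(\tfrac{i+1}n\big)\Big).
\]
If $n=m_k^2$, then $\rho_n(\pm m_k)=-2c$. Since $\rho_n(0)\to2$, formula
\eqref{eq:moments} gives $\liminf\sigma_n^2/n\ge8+16c^2$ along this subsequence.

If $n=m_k^6$, the functions $r_l$ with $l>k$ are supported in $0<|h|<1/n$, so
they vanish on $n^{-1}\Z$. The second derivative of $\sum_{l\le k}r_l$ is
bounded by $Km_k^2$. Hence $|\rho_n(i)-\rho(i)|\le Km_k^2/n$ for all $i\in\Z$,
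and $\sum_{|i|<n}(\rho_n(i)-\rho(i))^2\le Km_k^{-2}$. By \eqref{eq:moments},
$\sigma_n^2/n\to8$ along this second subsequence.
\end{proof}

\end{document}
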